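\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Fast spectral solvers for nonseparable equations on a rectangle\\
with coefficients constant in one direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

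\begin{document}
\maketitle

\begin{abstract}
The fast spectral Poisson solver on a square relies on a two-term matrix equation with separated spectra. A mixed derivative, a coupled system, or a high frequency destroys this structure. We show that it is not needed. Take any linear system of partial differential equations and boundary conditions of fixed size and order on a rectangle, with coefficients that are constant in one variable and polynomials of fixed degree in the other. If its $n\times n$ ultraspherical discretization has a unique solution, then that solution can be computed in $\Oh(n^2(\log n)^2)$ operations of exact arithmetic. For finite precision we give a second algorithm, which requires constant coefficients and a biquadratic characteristic curve. It covers every scalar second-order equation with constant coefficients, vibrating plates, Stokes flow, and time-harmonic orthotropic elasticity. Its bit complexity is $n^2$ times a polynomial in the bit length of the coefficients and the logarithms of $n$, the conditioning, and the inverse tolerance. The key fact is that the equations for the boundary unknowns can be made sparse on a graph of bounded genus.
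\end{abstract}

\section{Introduction}
Consider the Dirichlet problem
\begin{equation}
u_{xx}+2a\,u_{xy}+u_{yy}+\omega^2u=f\quad\text{in }[-1,1]^2,\qquad u=0\quad\text{on the boundary},
\label{eq:model}
\end{equation}
where $a$ and $\omega$ are constants. For $a=\omega=0$, Fortunato and Townsend~\cite{FT} designed a spectral discretization with $n^2$ unknowns that the alternating direction implicit (ADI) method solves to a tolerance $\epsilon$ in $\Oh(n^2\log n\log(1/\epsilon))$ operations. Following them, we call a complexity \emph{optimal} if it is $n^2$ up to polylogarithmic factors. Their argument needs the equation to separate, so that the discretization has two terms, and to be definite, so that the spectra of the two terms stay apart. The first property fails when $a\neq0$ and the second when $\omega$ is large. This raises a question:
\begin{quote}
\centering Does an optimal complexity spectral method need separability or definiteness?
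\end{quote}
On a rectangle it needs neither. We prove two results for discretizations that have a unique solution (see Theorem~\ref{thm:pde}). In exact arithmetic, $\Oh(n^2(\log n)^2)$ operations suffice for every linear boundary value problem of fixed size and order whose coefficients are independent of $y$ and are polynomials of fixed degree in $x$. The equation may be of any type, and the cost depends neither on the values of the coefficients nor on a tolerance. In finite precision, we obtain optimal \emph{bit} complexity, with polylogarithmic dependence on the conditioning, when the coefficients are constant and the characteristic curve has degree at most two in each frequency, or in the square of each frequency. This includes~\eqref{eq:model} for every $a$ and $\omega$, and elastic waves in a rectangle with traction-free sides.

The difficulty is already visible in~\eqref{eq:model}. Let $\phi_j$, $1\le j\le n$, be the integral from $-1$ to $x$ of the orthonormal Legendre polynomial of degree $j$. Up to scaling, this is the basis used in~\cite{FT}. The Galerkin equations for $u\approx\sum X_{ij}\phi_i(x)\phi_j(y)$ are
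\begin{equation}
XM+MX+2a\,GXG-\omega^2MXM=F,\qquad M=-G^2+\gamma_1^2e_1e_1^T+\gamma_{n+1}^2e_ne_n^T,
\label{eq:galerkin}
\end{equation}
where $\gamma_j=(4j^2-1)^{-1/2}$ and $G$ is skew-symmetric and tridiagonal with $G_{j+1,j}=\gamma_{j+1}$. Without the last two terms of $M$, diagonalizing $G$ would solve the problem. Those terms change the operator on $X$ by rank $\Oh(n)$. The Woodbury formula therefore leaves a dense system of order $\Oh(n)$, whose matrix is known as the capacitance matrix~\cite{BDGG}. Gaussian elimination on it costs $\Oh(n^3)$ operations.

The approaches that we know of either pay at least for a dense solve of order $n$ or restrict the equation: (i) the automatic spectral solver of Townsend and Olver~\cite{TO} takes $\Oh(n^3)$ operations for two terms and $\Oh(n^4)$ for three or more; (ii) nested dissection of a sparse discretization~\cite{LRT} and Shen's capacitance solver for the biharmonic equation~\cite{Shen} take $\Oh(n^3)$; (iii) the optimal solvers that followed~\cite{FT}, such as~\cite{KOP,MR}, keep separability and definiteness, and separable solvers are otherwise used as preconditioners~\cite{SK}; (iv) conjugate gradients on the capacitance matrix~\cite{PW,Bjorstad} has been fast only when few iterations are needed; and (v) hierarchical direct solvers~\cite{GM} rely on low-rank blocks, whose ranks grow with the frequency~\cite{EZ}.

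Our first algorithm comes from the observation that the capacitance matrix can be applied to a vector in $\Oh(n(\log n)^2)$ operations, without ever forming the $n^2$ interior values. We can then afford to run a Krylov method until it terminates, as is done in exact linear algebra~\cite{Wiedemann}. Finite termination does not survive rounding, and we make no stability claim for this algorithm.

Our second algorithm factors the capacitance matrix instead. A plane wave that reflects from a side of the rectangle keeps its tangential frequency. If the characteristic curve has degree two in each variable, then reflections from the vertical and horizontal sides act on it as two involutions. The same pair of involutions governs random walks in the quarter plane~\cite{FIM}. We use this two-sheeted structure to embed the capacitance matrix in a sparse matrix whose graph lies on a surface of bounded genus. Nested dissection, now carried out in frequency, factors it in about $n^{3/2}$ operations.

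Section~\ref{sec:multiterm} isolates three properties of a matrix equation and states the two complexity bounds. Sections~\ref{sec:exact} and~\ref{sec:finite} prove them. Section~\ref{sec:pde} verifies the properties for spectral discretizations, and section~\ref{sec:examples} gives examples and says what remains open. The paper is theoretical: we have not optimized the constants or implemented the algorithms.

\section{Multiterm matrix equations}\label{sec:multiterm}
We study systems of the form
\begin{equation}
\sum_{k=1}^{r}A_{lk}XB_{lk}=F_l,\quad 1\le l\le r,\qquad A_{lk}\in\C^{m\times m},\quad B_{lk}\in\C^{n\times n},
\label{eq:system}
\end{equation}
where $n\geq2$, $m=cn$ for an integer $c\le r$, and $X\in\C^{m\times n}$ is unknown. One should think of $l=1$ as a system of $c$ differential equations and of $l\ge2$ as boundary conditions, padded with zeros. We write $\cM$ for the linear map from $X$ to the left-hand sides, with the Frobenius norm on both spaces. Constants in $\Oh(\cdot)$ depend only on $r$. A matrix has \emph{low rank} if it is given as a sum of $\Oh(1)$ outer products.

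\subsection*{Property 1: Almost banded left coefficients}
The left coefficients need not commute in any sense.
\begin{enumerate}
\item[P1.] \emph{Each $A_{lk}$ is a matrix $A^0_{lk}$ of bandwidth $\Oh(1)$ plus a low-rank matrix.}
\end{enumerate}

\subsection*{Property 2: Almost polynomial right coefficients}
This is the discrete form of having constant coefficients in $y$.
\begin{enumerate}
\item[P2.] \emph{Each $B_{lk}$ is $b_{lk}(T)$ plus a low-rank matrix, where $b_{lk}$ is a polynomial of degree at most $r$. Here $T$ is either tridiagonal with no zeros on its sub- and superdiagonal, or the shift matrix with ones on its superdiagonal.}
\end{enumerate}
By an \emph{exact operation} we mean a field operation in $\C$, a conjugation, or a test for zero. The roots of unity needed by the FFT are taken as given.

\begin{theorem}\label{thm:exact}
If P1 and P2 hold and~\eqref{eq:system} has exactly one solution, then a deterministic algorithm computes it in $\Oh(n^2(\log n)^2)$ exact operations.
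\end{theorem}

\subsection*{Property 3: A biquadratic characteristic curve}
We call a polynomial $P(x,y)$ \emph{biquadratic} if it is nonzero and has degree at most two in each variable. Its coefficients may be complex.
\begin{enumerate}
\item[P3.] \emph{The matrix $T$ is real symmetric, and $A^0_{lk}=a_{lk}(S)\otimes C_{lk}$, where $S\in\R^{n\times n}$ is symmetric tridiagonal, $a_{lk}$ is a polynomial of degree at most $r$, and $C_{lk}\in\C^{c\times c}$. The symbols $p_l(s,t)=\sum_k a_{lk}(s)b_{lk}(t)C_{lk}$ vanish for $l\ge2$. We are given a biquadratic $P$ and $e\in\{1,2\}$ such that every zero of $\det p_1$ in $\C^2$ is a zero of $st\,P(s^e,t^e)$.}
\end{enumerate}

\begin{theorem}\label{thm:finite}
Suppose that P1, P2, and P3 hold, that the right-hand side of~\eqref{eq:system} has norm one, and that $X$ is a solution. Let $L\ge\log_2n$ be a given integer such that
\begin{enumerate}
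\item[(a)] the coefficients of $a_{lk}$, $b_{lk}$, and $P$ and the entries of $C_{lk}$ are complex rationals of at most $L$ bits,
\item[(b)] the entries of $S$, $T$, and the low-rank factors have modulus at most $2^L$, and
\item[(c)] $\|\cM Y\|_F\ge2^{-L}\|Y\|_F$ for all $Y$.
\end{enumerate}
Then a deterministic algorithm, which reads $\Oh(L)$ bits of each input number, computes $\tilde X$ with $\|X-\tilde X\|_F\le2^{-L}\|X\|_F$ in $n^2L^{\Oh(1)}$ bit operations.
\end{theorem}

\subsection{Reduction to the boundary}\label{sec:reduction}
Both algorithms begin with a change of basis that replaces $T$ by a real diagonal matrix $\diag(t_1,\ldots,t_n)$, with new low-rank terms. Suppose that this has been done, and keep the same notation. We pass to the normal equations $\cN X=R$, where
\[
\cN X=\cM^*\cM X=\sum_{l,k,k'}A_{lk'}^*A_{lk}\,X\,B_{lk}B_{lk'}^*,\qquad R=\sum_{l,k}A_{lk}^*F_lB_{lk}^* .
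\]
The operator $\cN$ is invertible, and $R$ costs $\Oh(n^2)$ operations. Expand each coefficient using P1 and P2. The terms with no low-rank factor multiply the $j$th column of $X$ by $H_0(t_j)$, where
\begin{equation}
H_0(t)=\sum_lA_l(t)^*A_l(t),\qquad A_l(t)=\sum_kb_{lk}(t)A^0_{lk},\qquad t\in\R.
\label{eq:H0}
\end{equation}
This matrix is positive semidefinite, has bandwidth $\Oh(1)$, and is a polynomial of degree $\Oh(1)$ in $t$. The rest is a sum of $\Oh(1)$ \emph{boundary terms}
\begin{equation}
X\mapsto uv^TXB\qquad\text{or}\qquad X\mapsto AXgh^T,
\label{eq:boundaryterms}
\end{equation}
where $B$ is diagonal plus low rank and $A$ has the form $(A^0_{lk'})^*A^0_{lk}$.

Let $H(t)=H_0(t)+E$, where $E$ is a diagonal matrix with $\Oh(1)$ nonzero entries that we choose later. Let $\cH$ multiply the $j$th column of $X$ by $H(t_j)$. The map $X\mapsto EX$ is also a sum of boundary terms, so
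\[
\cN=\cH+\cU\cV .
\]
Here $\cV X\in\C^{\Oh(n)}$ lists the vector $\alpha=X^Tv$ or $\beta=Xg$ for each boundary term, and $\cU$ sends such a list to the sum of the corresponding matrices $u\alpha^TB$ and $A\beta h^T$. If $\cH$ is invertible, then the solution is given by
\begin{equation}
\cC w=\cV\cH^{-1}R,\qquad X=\cH^{-1}(R-\cU w),\qquad\text{where}\quad\cC=I+\cV\cH^{-1}\cU .
\label{eq:capacitance}
\end{equation}
The capacitance matrix $\cC$ has order $\Oh(n)$. It is invertible, since multiplying out shows that
\begin{equation}
\cC^{-1}=I-\cV\cN^{-1}\cU .
\label{eq:Cinverse}
\end{equation}
Applying $\cU$, $\cV$, or $\cH^{-1}$ costs $\Oh(n^2)$ operations. It remains to find the change of basis and to solve the system with $\cC$.

\section{A fast solver in exact arithmetic}\label{sec:exact}
We use three standard algebraic results.
\begin{itemize}
\item Polynomials of degree $\Oh(n)$ can be multiplied and divided in $\Oh(n\log n)$ operations. They can be evaluated at, or interpolated from, $\Oh(n)$ distinct points in $\Oh(n(\log n)^2)$ operations. For a fixed divisor or fixed points these algorithms use only linear operations on the data~\cite[Chaps.~8--10]{vzGG}.
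\item Let $\pi_{-1}=0$, $\pi_0=1$, and $\pi_{k}=(\alpha_kt+\beta_k)\pi_{k-1}+\gamma_k\pi_{k-2}$ with $\alpha_k\gamma_k\ne0$. A polynomial of degree less than $n$ can be converted between the basis $\pi_0,\ldots,\pi_{n-1}$ and the monomials, in either direction, in $\Oh(n(\log n)^2)$ operations~\cite{BSS}.
\item A straight-line program of length $N$ for a polynomial can be turned into one of length $\Oh(N)$ for all its first partial derivatives, by traversing it backwards~\cite{BS}.
\end{itemize}

\subsection{A change of basis with arbitrary nodes}
Low-rank terms are already present, so we do not need the eigenvalues of $T$. Any distinct numbers will do.

\begin{lemma}\label{lem:nodes}
Let $T$ be as in P2 and let $t_1,\ldots,t_n$ be distinct. There is an invertible $\Pi$ such that $\Pi^{-1}T\Pi-\diag(t_j)$ has rank at most one, and a row vector can be multiplied by $\Pi$ or $\Pi^{-1}$ in $\Oh(n(\log n)^2)$ operations.
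\end{lemma}
\begin{proof}
Define $\pi(t)=(\pi_0(t),\ldots,\pi_{n-1}(t))^T$ by $\pi_0=1$ and the first $n-1$ rows of $T\pi(t)=t\pi(t)$. Then $\pi_k$ has degree exactly $k$, so $\Pi=[\pi(t_1),\ldots,\pi(t_n)]$ is invertible. Only the last row of $T\Pi-\Pi\diag(t_j)$ can be nonzero. Multiplying a row vector by $\Pi$ evaluates an expansion in the $\pi_k$ at the nodes, and multiplying by $\Pi^{-1}$ interpolates. Both can be done by way of the monomials. If $T$ is the shift, then $\pi_k=t^k$ already.
\end{proof}

Multiplying~\eqref{eq:system} on the right by $\Pi$ gives a system for $X\Pi$. Its right coefficients $\Pi^{-1}B_{lk}\Pi$ equal $b_{lk}(\diag(t_j))$ plus low rank, as section~\ref{sec:reduction} requires. We can form $\Pi$, $\Pi^{-1}$, the new right-hand sides, and the new low-rank factors in $\Oh(n^2(\log n)^2)$ operations.

\begin{lemma}\label{lem:choice}
In $\Oh(n^2)$ operations one can find $E$ and distinct integers $t_1,\ldots,t_n$ such that every $H(t_j)$ is positive definite.
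\end{lemma}
\begin{proof}
For the moment take $t_j=j$ and $E=0$. Since $\cN$ is invertible and $\cN-\cH$ has rank $\Oh(n)$, the nullities of $H_0(1),\ldots,H_0(n)$ sum to $\Oh(n)$. Hence one of these matrices, $H_0(t_*)$, has nullity $\Oh(1)$.

In Gaussian elimination on a positive semidefinite matrix, a zero pivot comes with a zero row and column and can be skipped. The number of zero pivots is the nullity, and adding one to the corresponding diagonal entries gives a positive definite matrix. Thus $n$ banded eliminations find $t_*$ and a diagonal $E\ge0$ with $\Oh(1)$ nonzero entries such that $H(t_*)$ is positive definite. Now $\det H(t)$ is a nonzero polynomial of degree $\Oh(n)$, and $H(t)$ is positive definite at each real $t$ that is not a root. Testing $t=1,2,\ldots$ yields $n$ nodes after $\Oh(n)$ more eliminations.
\end{proof}

\subsection{Sums of banded inverses}
Solving one system with each $H(t_j)$ costs $\Oh(n^2)$ operations. The next lemma shows that the boundary values of the solutions are far cheaper.

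\begin{lemma}\label{lem:trilinear}
Let $H$ and $t_1,\ldots,t_n$ be as in Lemma~\ref{lem:choice}. For any $u,v\in\C^m$ and $z\in\C^n$, the vectors
\[
\bigl(u^TH(t_j)^{-1}v\bigr)_{j=1}^n\qquad\text{and}\qquad\sum_{j=1}^nz_jH(t_j)^{-1}v
\]
can be computed in $\Oh(n(\log n)^2)$ operations.
\end{lemma}
\begin{proof}
Let $b$ be the bandwidth of $H$. For an interval $J$ of indices, let $H_J(t)$ be the principal submatrix. Let the columns of $Z_J$ be the restrictions $u_J$ and $v_J$ and the coordinate vectors of the first $b$ and last $b$ indices of $J$. Put
\[
\delta_J=\det H_J,\qquad N_J=Z_J^T\adj(H_J)Z_J .
\]
These are $\Oh(1)$ polynomials in $t$ of degree $\Oh(|J|)$. Also $\delta_J\ne0$, because $H(t_1)$ is positive definite.

Split $J$ into halves $J'$ and $J''$, and set $Z=Z_{J'}\oplus Z_{J''}$, which has $k=\Oh(1)$ columns. Since $H$ is banded,
\[
H_J=(H_{J'}\oplus H_{J''})+ZCZ^T,\qquad Z_J=ZQ,
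\]
where the nonzero entries of $C(t)$ are entries of $H(t)$, and $Q$ is a matrix of zeros and ones. Let $\delta=\delta_{J'}\delta_{J''}$ and $N=\delta_{J''}N_{J'}\oplus\delta_{J'}N_{J''}$, so that $Z^T(H_{J'}\oplus H_{J''})^{-1}Z=N/\delta$. The Woodbury formula and its determinant version give
\[
Z^TH_J^{-1}Z=(\delta I+NC)^{-1}N,\qquad\delta_J=\delta\det(I+NC/\delta).
\]
Therefore,
\begin{equation}
\delta_J=\frac{\det(\delta I+NC)}{\delta^{k-1}},\qquad N_J=\frac{Q^T\adj(\delta I+NC)\,NQ}{\delta^{k-1}} .
\label{eq:merge}
\end{equation}
This takes $\Oh(1)$ polynomial products and exact divisions, and so $\Oh(|J|\log|J|)$ operations. Recursion gives $\det H(t)$ and $u^T\adj(H(t))v$ in $\Oh(n(\log n)^2)$ operations. Evaluating both at the nodes gives the first vector.

The polynomials $\delta_J$ do not depend on $u$ or $v$, so we may compute them beforehand. Each division in~\eqref{eq:merge} is then a fixed linear map. We thus have a straight-line program of length $\Oh(n(\log n)^2)$ for the polynomial
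\[
\Phi(u,v,z)=\sum_{j=1}^nz_j\,u^TH(t_j)^{-1}v .
\]
The second vector is the gradient of $\Phi$ with respect to $u$, so by~\cite{BS} it has the same cost up to a constant factor.
\end{proof}

\subsection{Solving the capacitance system}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose the nodes by Lemma~\ref{lem:choice}, change basis by Lemma~\ref{lem:nodes}, and reduce to~\eqref{eq:capacitance}. For any $w$, the matrix $\cU w$ is a sum of $\Oh(1)$ outer products $ab^T$, whose factors cost $\Oh(n)$ operations. The $j$th column of $Y=\cH^{-1}(ab^T)$ is $b_jH(t_j)^{-1}a$. To apply $\cV$ to $Y$ we need only
\[
Y^Tv=\bigl(b_j\,v^TH(t_j)^{-1}a\bigr)_{j=1}^n\qquad\text{and}\qquad Yg=\sum_{j=1}^nb_jg_jH(t_j)^{-1}a
\]
for $\Oh(1)$ vectors $v$ and $g$. By Lemma~\ref{lem:trilinear}, a product with $\cC$ costs $\Oh(n(\log n)^2)$ operations.

The same holds for $\cC^*=I+\cU^*\cH^{-1}\cV^*$. Indeed, $\cV^*w$ is a sum of $\Oh(1)$ outer products, and $\cU^*Y$ consists of the vectors $\bar BY^T\bar u$ and $A^*Y\bar h$. The conjugate gradient method for the positive definite matrix $\cC^*\cC$ terminates after at most $\Oh(n)$ steps. Hence $w$ costs $\Oh(n^2(\log n)^2)$ operations. We recover the solution from~\eqref{eq:capacitance} and undo the change of basis. Table~\ref{tab:exact} collects the costs.
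\end{proof}

\begin{table}
\centering
\caption{The steps of the exact solver and their operation counts.}
\label{tab:exact}
\begin{tabular}{ll}
\hline
Step & Cost\\
\hline
1. Choose $E$ and the nodes $t_j$ & $\Oh(n^2)$\\
2. Change basis and form the right-hand side of~\eqref{eq:capacitance} & $\Oh(n^2(\log n)^2)$\\
3. Take $\Oh(n)$ conjugate gradient steps with $\cC^*\cC$ & $\Oh(n^2(\log n)^2)$\\
4. Recover $X$ and return to the original basis & $\Oh(n^2(\log n)^2)$\\
\hline
\end{tabular}
\end{table}

\subsection{A fast solver for finite difference methods}
Fast forms of cyclic reduction need blocks that commute, or decay in the singular values of off-diagonal submatrices~\cite{BMR}. In exact arithmetic, bandedness is enough.

\begin{corollary}
Let $A_{-r},\ldots,A_r\in\C^{n\times n}$ have bandwidth at most $r$. If the block Toeplitz system
\[
\sum_{|k|\le r}A_kx_{j+k}=f_j\quad(1\le j\le n),\qquad x_j=0\quad(j<1\text{ or }j>n),
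\]
is nonsingular, then it can be solved in $\Oh(n^2(\log n)^2)$ exact operations.
\end{corollary}
\begin{proof}
Let $T$ be the shift and $C=T+e_ne_1^T$ the cyclic shift. The system reads $\sum_kA_kXB_k=F$, where $B_k-C^{-k}$ has low rank. After multiplication on the right by $C^r$, the right coefficients are $T^{r-k}$ plus low rank, and Theorem~\ref{thm:exact} applies.
\end{proof}

\section{A fast solver in finite precision}\label{sec:finite}
Under P3, the dense part of $\cC$ will turn out to consist of Cauchy matrices with entries $1/(x_i-\sigma)$. The points $x_i$ are real, and the poles $\sigma$ are the roots of $P(\cdot,y_j)$ and their conjugates, for real $y_j$. We first write such matrices as recurrences along a path. We then show how the two roots of each $P(\cdot,y_j)$ can be attached to that path.

\subsection{Cauchy matrices as sweeps}
Fix $\Gamma=1000$. A real number $\xi$ is an \emph{anchor} for $\sigma\in\C$ if
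\begin{equation}
|\re\sigma-\xi|\le\Gamma\,|\im\sigma| .
\label{eq:anchor}
\end{equation}
It remains an anchor if $\sigma$ is conjugated or moved vertically away from the real axis.

Suppose that the inputs and outputs of a linear map are placed at the vertices $1,2,\ldots$ of a path. We call the map a \emph{sweep} if it is computed by a scalar recurrence
\[
z_v=\gamma_vz_{v-1}+(\text{a linear combination of the inputs at }v),\qquad z_0=0,\quad|\gamma_v|\le1,
\]
and each output at $v$ is a multiple of $z_v$. The recurrence may also run in the opposite direction. The next lemma adapts to complex poles the use of exponential sums in the one-dimensional fast multipole method~\cite{YR}.

\begin{lemma}\label{lem:sweeps}
Let $x_i$ be real, and let $\sigma_a$ be poles with anchors $\xi_a$, where $|x_i-\sigma_a|\ge2^{-L}$. Several poles may share an anchor. List the $x_i$ and the anchors along a path in any nondecreasing order. Then the matrix $[1/(x_i-\sigma_a)]$ is, to within $2^{-L}$ in each entry, a sum of $\Oh(L^2)$ explicit sweeps with multipliers of modulus at most $2^{\Oh(L)}$. The same is true of its transpose.
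\end{lemma}
\begin{proof}
Let $\cot\theta=\Gamma$ with $0<\theta<\pi/2$. For $|\arg\zeta|\le(\pi-\theta)/2$ and $|\zeta|\ge2^{-L}$, we have
\[
\frac1\zeta=\int_{\R}\exp(\tau-\zeta e^\tau)\,d\tau .
\]
The integrand is analytic and decays uniformly in the strip $|\im\tau|\le\theta/4$. The integral of its modulus along each horizontal line there is at most $M=2^L/\sin(\theta/4)$. The trapezoidal rule with step $h$ therefore has error at most $2M/(e^{\pi\theta/(2h)}-1)$~\cite[Thm.~5.1]{TW}. Take $h$ to be a small multiple of $1/L$ and discard the nodes with $|\tau|$ above a large multiple of $L$. This gives $\Oh(L^2)$ positive numbers $\lambda_q,w_q\le2^{\Oh(L)}$ such that, for all such $\zeta$,
\[
\Bigl|\frac1\zeta-\sum_qw_qe^{-\lambda_q\zeta}\Bigr|\le2^{-L}.
\]

Consider the pairs for which $x_i$ comes after $\xi_a$ and $\im\sigma_a\le0$. Then $x_i-\xi_a\ge0$. By~\eqref{eq:anchor}, $\xi_a-\sigma_a$ is zero or has argument in $[\theta,\pi-\theta]$. Multiplication by $\rho=e^{-\ii(\pi-\theta)/2}$ takes both numbers, and hence their sum, into the sector $|\arg\zeta|\le(\pi-\theta)/2$. Thus, to within $2^{-L}$,
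\[
\frac1{x_i-\sigma_a}\approx\sum_q\rho w_q\,e^{-\lambda_q\rho(x_i-\xi_a)}\,e^{-\lambda_q\rho(\xi_a-\sigma_a)},
\]
and both exponentials have modulus at most one. The first is a product over the path edges between $\xi_a$ and $x_i$, and the second depends only on $a$. So each $q$ gives a sweep. The other three classes of pairs follow by reflecting in the two axes. The transpose of a sweep is a sweep in the opposite direction.
\end{proof}

\subsection{A graph of bounded genus}
The two roots of $P(\cdot,y_j)$ act on the same unknowns, so their anchors must be joined by an edge. A path with arbitrary chords can be an expander. Here, however, the chords can be arranged so that at most two families pass over any point of the path, one on each side.

\begin{lemma}\label{lem:genus}
Let $P$ be biquadratic, let $x_1,\ldots,x_n$ be real, and let $y_1,\ldots,y_n$ be distinct real numbers with $P(\cdot,y_j)\not\equiv0$. One can choose an anchor for each distinct root of each $P(\cdot,y_j)$, and list the anchors and the $x_i$ in nondecreasing order, with the following property. Let $\cG$ be the path through the list together with a chord between any two anchors that belong to the same $j$. Then $\cG$ embeds in a surface whose genus is bounded by an absolute constant. If the data are rationals of $\Oh(L)$ bits and $L\ge\log_2n$, then the list can be computed in $nL^{\Oh(1)}$ bit operations.
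\end{lemma}
\begin{proof}
\emph{Step 1: The branches of the curve.} Removing repeated factors and factors in $y$ alone does not change the sets of roots. So let $P=P_0(x)P_1(x,y)$, where $P_1$ is squarefree and each of its irreducible factors involves both variables. Let $\Sigma\subset\C$ consist of $0$, the roots of $P_0$, the roots of the leading coefficient of $P_1$ in $y$, and the $x$-coordinates of the common zeros of $P_1$ and $\partial_xP_1\,\partial_yP_1$. By B\'ezout's theorem, $\Sigma$ has $\Oh(1)$ points. Over a disk that misses $\Sigma$, the zero set of $P$ consists of at most two graphs $y=\tau(x)$, where $\tau$ is holomorphic and $\tau'$ has no zeros.

If the disk has center $\xi$ and radius $\rho$, then
\begin{equation}
|\tau''(x)/\tau'(x)|\le96\pi/\rho\qquad\text{for }|x-\xi|\le\rho/2 .
\label{eq:distortion}
\end{equation}
To see this, assume that $\tau'$ is not constant, and let $Q$ be the irreducible factor that vanishes on the graph of $\tau$. If $\tau'(x)=\alpha$, then $(x,\tau(x))$ is a common zero of $Q$ and $\partial_xQ+\alpha\,\partial_yQ$. These polynomials are coprime and have degrees at most four and three, so $\tau'$ takes each value at most $12$ times. Hence the image of $h=\log\tau'$ contains no disk of radius greater than $12\pi$. By Bloch's theorem, whose constant exceeds $1/4$~\cite{Ahlfors}, this image contains a disk of radius $|h'(x)|\rho/8$. This proves~\eqref{eq:distortion}.

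\emph{Step 2: The anchors.} Consider pairs $(\sigma,y)$ with $y$ real and $P(\sigma,y)=0$. Call a pair \emph{remote} if $\Gamma|\im\sigma|\ge\dist(\sigma,\Sigma)$. Otherwise $\sigma\notin\Sigma$, and $\sigma$ is locally an analytic function of $y$ with $\sigma'=-\partial_yP_1/\partial_xP_1\ne0$. Call such a pair \emph{steep} if $|\im\sigma'|\ge|\re\sigma'|$, and \emph{flat} if not.

These are semialgebraic conditions of bounded complexity. Cylindrical decomposition~\cite[Chaps.~5 and~11]{BPR} therefore cuts the $y$-axis at $\Oh(1)$ points so that, over each remaining interval, the roots form at most two continuous \emph{arcs} $\sigma(y)$. Along each arc the type, the sign of $\im\sigma$, and a nearest point of $\Sigma$ are constant. We choose the anchors as follows.
\begin{itemize}
\item On a remote arc with nearest point $z\in\Sigma$, take the constant $\re z$. This is valid because $|\re\sigma-\re z|\le\dist(\sigma,\Sigma)\le\Gamma|\im\sigma|$.
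\item On a steep arc, take the constant $\re\sigma_*$, where $\sigma_*$ is the one of the points $\sigma(y_j)$ on the arc that is closest to the real axis. Since $\im\sigma$ is monotone and of one sign, $|\re\sigma(y_j)-\re\sigma_*|\le|\im\sigma(y_j)-\im\sigma_*|\le|\im\sigma(y_j)|$.
\item On a flat arc, take $\re\sigma(y)$, which is strictly monotone in $y$. Also take $\re\sigma$ at the cut points.
\end{itemize}
In the list, we break ties by keeping the anchors of each remote or steep arc together, in order of increasing $y$. For rational data, the decomposition and each comparison involve algebraic numbers of bounded degree and $\Oh(L)$ bits. Each costs $L^{\Oh(1)}$ bit operations~\cite{BPR}, which gives the stated complexity.

\emph{Step 3: For each $\xi\in\R$, at most two flat pairs have $\re\sigma=\xi$.} Let $\rho=\dist(\xi,\Sigma)$. A flat pair with $\re\sigma=\xi$ satisfies $\Gamma|\im\sigma|<\rho+|\im\sigma|$. So $\rho>0$ and $|\im\sigma|<\rho/(\Gamma-1)$. The pair therefore lies on one of the at most two graphs over the disk with center $\xi$ and radius $\rho$.

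Suppose that two such pairs, with roots $\sigma\ne\tilde\sigma$, lie on the same graph. Then $\im\tau$ vanishes at both ends of the vertical segment from $\sigma$ to $\tilde\sigma$. By Rolle's theorem, $\re\tau'$ vanishes somewhere on the segment. But $\tau'(\sigma)=1/\sigma'$ makes an angle of less than $\pi/4$ with the real axis. By~\eqref{eq:distortion}, the argument of $\tau'$ changes along the segment by at most $192\pi/(\Gamma-1)<\pi/4$. This is a contradiction.

\emph{Step 4: The surface.} Let $\Xi\subset\R$ consist of the constant anchors and the endpoints of the intervals traced by $\re\sigma$ along the flat arcs. It has $\Oh(1)$ points. Each component of $\R\setminus\Xi$ is either covered or missed by each flat arc, and by Step~3 at most two arcs cover it. Thicken the path to a strip. Over each component, assign the upper side of the strip to one of these arcs and the lower side to the other. Assign the upper side to the remote and steep arcs.

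Now cut the $y$-axis also at the $\Oh(1)$ points where the anchor of a flat arc lies in $\Xi$. Each resulting subarc has a side, and its anchors occur along the path in monotone order of $y$. Subarcs with the same side occupy disjoint stretches of the path. Indeed, two flat ones lie over different components or are disjoint parts of one monotone arc, while the others form consecutive blocks at points of $\Xi$.

It follows that all the chords from one interval of the $y$-axis can be drawn in parallel on a single band, twisted if necessary, whose ends are glued to the strip along the two subarcs. There are $\Oh(1)$ bands. At most $\Oh(1)$ of the $y_j$ are cut points, and we add a handle for each of their chords. Capping the boundary components gives a closed surface of bounded genus.
\end{proof}

\subsection{Factoring the capacitance matrix}
We use two facts about sparse elimination.
\begin{itemize}
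\item Let a graph with $N$ weighted vertices have no $K_h$ minor, where $h$ is fixed. In $\Oh(N^{3/2})$ steps one can find $\Oh(\sqrt N)$ vertices whose removal leaves components of at most two thirds of the total weight~\cite{AST}. Graphs of bounded genus exclude a fixed $K_h$.
\item Suppose that every subgraph of the graph of a positive definite matrix of order $N$ has such a separator, for unit weights. Then choosing separators recursively gives an ordering in which Cholesky factorization costs $\Oh(N^{3/2})$ operations~\cite{LRT}.
\end{itemize}
The device of turning a fast matrix-vector product into a larger sparse system is borrowed from~\cite{CDGLP}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We choose several tolerances in succession. Each has the form $2^{-CL}$, where the constant $C$ may depend on the earlier ones.

\emph{Step 1: Diagonalization.} By Lemma~\ref{lem:eig}, orthogonal changes of basis that cost $n^2L^{\Oh(1)}$ bit operations replace $S$ and $T$ by diagonal matrices, up to an error $\eta$. Round their diagonal entries to multiples of $\eta$. We next move these entries slightly to nodes $s_i$ and $t_j$, and write $x_i=s_i^e$ and $y_j=t_j^e$.

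Go through the entries of $T$, adding to the current one the offset $\nu\eta/(8n)$, where the counter $\nu$ starts at one and increases after every trial. Try again if $P(\cdot,y_j)\equiv0$. Then do the same for $S$, trying again if $P(x_i,y_j)=0$ for some $j$. While $\nu\le3n$, the trial values are nonzero and have distinct moduli. So there are at most two failures for $T$ and $2n$ for $S$, and the search takes $\Oh(n^2)$ operations. The $y_j$ are distinct. The numbers $s_i$, $t_j$, and $P(x_i,y_j)$ are nonzero rationals of $\Oh(L)$ bits, and hence have modulus at least $2^{-\Oh(L)}$.

These changes, together with the errors in the transformed data, perturb the normal equations by $2^{\Oh(L)}\eta$, where the implied constant is independent of $\eta$. By~(c), we can choose $\eta$ so that the new operator satisfies $\|\cN^{-1}\|\le2^{2L+1}$ and its solution is accurate enough. We now regard the perturbed normal equations as the exact problem.

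\emph{Step 2: The structure of $\cC$.} Take $E=0$, and regard $X$ as an $n\times n$ array of vectors $X_{ij}\in\C^c$. By P3, $\cH$ multiplies $X_{ij}$ by $(p_1^*p_1)(s_i,t_j)$. Also $\det p_1$ divides $(st\,P(s^e,t^e))^d$ for some positive integer $d=\Oh(1)$. Thus $q=(st\,P(s^e,t^e))^dp_1^{-1}$ is a matrix polynomial with coefficients of $\Oh(L)$ bits, and $\cH^{-1}$ multiplies $X_{ij}$ by
\begin{equation}
K_{ij}\,\frac{q(s_i,t_j)q(s_i,t_j)^*}{(s_it_j)^{2d}},\qquad K_{ij}=\frac1{|P(x_i,y_j)|^{2d}} .
\label{eq:kernel}
\end{equation}
By this and~\eqref{eq:Cinverse}, the norms of $\cH^{-1}$, $\cU$, $\cV$, $\cC$, and $\cC^{-1}$ are at most $2^{\Oh(L)}$. It therefore suffices to solve~\eqref{eq:capacitance} to a tolerance $2^{-CL}$.

Every entry of $w$ belongs to a row index $i$, if it is part of a vector $\beta$, or to a column index $j$, if it is part of a vector $\alpha$. Each index has $\Oh(1)$ entries. The low-rank parts of the matrices $B$ in~\eqref{eq:boundaryterms} contribute a matrix of rank $\Oh(1)$ to $\cC$. Apart from them, $\cU$ sends an entry with index $i$ into row $i$ of the array, and an entry with index $j$ into column $j$. The map $\cV$ reads from the same places. A row and a column meet in one position, and each entry of the second factor in~\eqref{eq:kernel} is a sum of $\Oh(1)$ products of a function of $i$ and a function of $j$. Hence $\cC$ is the sum of
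\begin{enumerate}
\item[(i)] a matrix that couples only entries belonging to the same row index or the same column index,
\item[(ii)] a matrix of rank $\Oh(1)$, and
\item[(iii)] $\Oh(1)$ blocks $DKD'$ and $DK^TD'$, with $D$ and $D'$ diagonal, that couple row indices with column indices.
\end{enumerate}
This description is computed in $\Oh(n^2)$ operations.

\emph{Step 3: A sparse embedding.} We have $K_{ij}=1/\Delta_j(x_i)$, where $\Delta_j(x)=(P(x,y_j)\bar P(x,y_j))^d$ and $\bar P$ has the conjugate coefficients. The roots of $\Delta_j$ are those of $P(\cdot,y_j)$ and their conjugates, so the anchors from Lemma~\ref{lem:genus} serve for all of them. The coefficients of $\Delta_j$ are rationals of $\Oh(L)$ bits. Its roots thus have modulus at most $2^{\Oh(L)}$ and, since $|\Delta_j(x_i)|\ge2^{-\Oh(L)}$, lie at distance at least $2^{-\Oh(L)}$ from every $x_i$.

Move the roots, counted with multiplicity, vertically away from the real axis by $\Oh(\eta')$, so that those of each $\Delta_j$ are at least $\eta'$ apart. For small enough $\eta'=2^{-CL}$ the change in $K$ is negligible. Partial fractions now write each column of $K$ as a combination of $\Oh(1)$ columns $[1/(x_i-\sigma)]_i$, with coefficients of modulus at most $2^{\Oh(L)}$. The exceptions are the columns with constant $\Delta_j$. Together they have rank at most one, and we move them to~(ii).

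Place the entries of $w$ with index $i$ at the vertex $x_i$ of $\cG$. Place those with index $j$ at one of the anchors of $j$, or at a new vertex appended to the path if $j$ has none. By Lemma~\ref{lem:sweeps}, with $L$ replaced by a large multiple of itself, part~(iii) is approximated by $\Oh(L^2)$ sweeps. Their inputs and outputs are passed across a chord where necessary. Each outer product in~(ii) is a forward sweep plus a backward sweep, with all $\gamma_v=1$, minus a matrix of type~(i).

Collect the variables of all the sweeps in a vector $z$. We have shown that $\cC$ is approximated, to any prescribed tolerance $2^{-CL}$, by
\[
\tilde{\cC}=W_0+W_1Z^{-1}W_2,
\]
where $Z$ is a direct sum of unit bidiagonal matrices. Since $|\gamma_v|\le1$, we have $\|Z^{-1}\|=\Oh(n)$. The equation $\tilde{\cC}w=g$ is equivalent to
\begin{equation}
W\begin{bmatrix}w\\z\end{bmatrix}=\begin{bmatrix}g\\0\end{bmatrix},\qquad W=\begin{bmatrix}W_0&W_1\\-W_2&Z\end{bmatrix}.
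\label{eq:sparse}
\end{equation}
Each vertex of $\cG$ carries $\Oh(L^2)$ unknowns and equations, and each equation involves only its own vertex and the neighboring ones. The Schur complement of $Z$ is $\tilde{\cC}$, and $\|\tilde{\cC}^{-1}\|\le2\|\cC^{-1}\|$ once the tolerance is small. Block inversion then shows that $\|W\|$ and $\|W^{-1}\|$ are at most $2^{\Oh(L)}$.

\emph{Step 4: Nested dissection.} The positive definite matrix $W^*W$ couples only vertices at distance at most two in $\cG$, and $\cG$ has maximum degree three. Given a set $V$ of vertices, apply~\cite{AST} to the subgraph of $\cG$ induced by $V$ and its neighbors, with unit weights on $V$ and zero weights elsewhere. The resulting separator, together with its neighbors, has $\Oh(\sqrt{|V|})$ vertices. Two remaining vertices of $V$ at distance at most two in $\cG$ lie in the same component, because the path between them avoids the separator. So the block graph of $W^*W$ has the separators that~\cite{LRT} requires, and they are found in $\Oh(n^{3/2})$ steps in total. With blocks of order $\Oh(L^2)$, Cholesky factorization takes $\Oh(n^{3/2}L^6)$ arithmetic operations.

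In any ordering, floating-point Cholesky factorization completes and solves the system with a normwise backward error of at most the unit roundoff times a polynomial in the order, provided that this quantity is small compared with the reciprocal of the condition number~\cite[Chap.~10]{Higham}. The condition number here is at most $2^{\Oh(L)}$, so $\Oh(L)$ bits suffice to solve~\eqref{eq:sparse} to the required tolerance. Finally, we evaluate $X$ from~\eqref{eq:capacitance} and return to the original basis, in $n^2L^{\Oh(1)}$ bit operations.
\end{proof}

\section{Fast spectral solvers on the square}\label{sec:pde}
After scaling, any rectangle becomes $[-1,1]^2$. Consider a system for $u=(u_1,\ldots,u_c)^T$,
\begin{equation}
\sum_{k,l=0}^{r}\Theta_{kl}(x)\,\partial_x^k\partial_y^lu=f,\qquad(x,y)\in[-1,1]^2,
\label{eq:pde}
\end{equation}
where each $\Theta_{kl}$ is a $c\times c$ matrix polynomial with complex coefficients. We allow up to $r$ side conditions, each of which prescribes one of the following:
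\begin{enumerate}
\item[(a)] a linear combination, with constant coefficients, of traces $\partial_x^k\partial_y^lu_a(\pm1,y)$;
\item[(b)] a linear combination, with coefficients polynomial in $x$, of traces $\partial_x^k\partial_y^lu_a(x,\pm1)$;
\item[(c)] a linear combination of corner values of derivatives and mean values of the $u_a$.
\end{enumerate}
The number $c$ and all orders and degrees are at most $r$. This includes Dirichlet, Neumann, impedance, oblique, traction, and periodic conditions.

\subsection{The ultraspherical discretization}
We use the discretization of~\cite{OT,TO}. Each $u_a$ is a combination of the Chebyshev products $T_i(x)T_j(y)$, $0\le i,j<n$. For each scalar equation in~\eqref{eq:pde}, choose integers $\mu,\nu\le r$ that are at least its orders in $x$ and $y$. Expand both sides in the ultraspherical products $C^{(\mu)}_i(x)C^{(\nu)}_j(y)$, where $C^{(0)}_i$ means $T_i$. Then equate the coefficients with $i<n-\mu'$ and $j<n-\nu'$, for some $0\le\mu',\nu'\le r$. Conditions~(a) and~(b) are treated in the same way in the tangential variable.

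We allow any such truncation for which the discrete system has exactly one solution. In particular, the equations may be redundant at the corners. The input is the right-hand side of this system, which banded conversions produce from the Chebyshev coefficients of the data in $\Oh(n^2)$ operations.

\subsection{Verifying the three properties}
Let $J$ be the $n\times n$ tridiagonal matrix given by
\[
(Jv)_j=\frac{v_{j-1}-v_{j+1}}{2\max(j,1)},\qquad0\le j<n,\quad v_{-1}=v_n=0 .
\]
The next lemma records the familiar link between the ultraspherical method and Clenshaw's integral formulation~\cite{Clenshaw}.

\begin{lemma}\label{lem:ultra}
Let $0\le k\le\mu$. Consider the matrix that maps the $n$ Chebyshev coefficients of $v$ to the first $n-\mu'$ coefficients of $v^{(k)}$ in the basis $C^{(\mu)}$. After its rows are scaled, reordered, and padded with zeros, in a way that does not depend on $k$, it differs from $J^{\mu-k}$ in $\Oh(1)$ rows. If $v^{(k)}$ is multiplied by a polynomial of degree at most $r$, then the resulting matrix is banded apart from $\Oh(1)$ rows.
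\end{lemma}
\begin{proof}
The first claim is clear for $\mu=0$, so let $\mu\ge1$. Let $\mathcal J$ be indefinite integration, acting on infinite vectors of Chebyshev coefficients. It satisfies $(\mathcal Jv)_j=(v_{j-1}-v_{j+1})/(2j)$ for $j\ge2$. We have
\[
v^{(k)}=(\mathcal J^{\mu-k}v)^{(\mu)},\qquad T_j^{(\mu)}=2^{\mu-1}(\mu-1)!\,j\,C^{(\mu)}_{j-\mu}\quad(j\ge\mu).
\]
So the coefficient of $C^{(\mu)}_{j-\mu}$ in $v^{(k)}$ is $2^{\mu-1}(\mu-1)!\,j\,(\mathcal J^{\mu-k}v)_j$. Divide this row by $2^{\mu-1}(\mu-1)!\,j$ and put it in position $j\bmod n$. The result agrees with $J^{\mu-k}$ outside the first and last $\Oh(1)$ rows. The second claim holds because multiplication by $x$ is tridiagonal in every basis $C^{(\mu)}$.
\end{proof}

When the coefficients are constant, the symbol of~\eqref{eq:pde} is $\ell(\xi,\eta)=\sum\Theta_{kl}\xi^k\eta^l$. We say that the system has a \emph{biquadratic characteristic curve} if there are a biquadratic $P_\ell$ and $e\in\{1,2\}$ such that every complex zero of $\det\ell$ is a zero of $P_\ell(\xi^e,\eta^e)$.

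\begin{theorem}\label{thm:pde}
Suppose that the discretization of~\eqref{eq:pde} and its side conditions has exactly one solution.
\begin{enumerate}
\item[(i)] The solution can be computed in $\Oh(n^2(\log n)^2)$ exact operations.
\item[(ii)] Suppose further that the equation and the side conditions have constant coefficients and that the characteristic curve is biquadratic. Let these coefficients and those of $P_\ell$ be given complex rationals of at most $b$ bits. Let $\kappa\ge1$ be a given bound on the norm of the pseudoinverse of the discretization matrix. Then, for $0<\epsilon<1$, the Chebyshev coefficients of the solution can be computed to relative error $\epsilon$ in the Euclidean norm in
\[
n^2\bigl(b+\log(n\kappa/\epsilon)\bigr)^{\Oh(1)}
\]
bit operations.
\end{enumerate}
Both algorithms are deterministic, and the implied constants depend only on $r$.
\end{theorem}
\begin{proof}
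Store the coefficient of $T_i(x)T_j(y)$ in $u_a$ in row $(i,a)$ and column $j$ of $X\in\C^{cn\times n}$, with the rows in lexicographic order. Each scalar term of~\eqref{eq:pde} becomes $(A\otimes C)XB^T$, where $C$ is $c\times c$ and $A$ and $B$ are matrices from Lemma~\ref{lem:ultra}. Thus $A$ is banded plus low rank, and $B$ is a power of $J$ plus low rank. Together these terms form the first equation of~\eqref{eq:system}. Each side condition, padded with zeros, is a further equation of the same form. Its left coefficients have low rank in case~(a), its right coefficients in case~(b), and both in case~(c). So P1 and P2 hold with $T=J^T$, and Theorem~\ref{thm:exact} gives~(i).

For~(ii), let $D=\diag\bigl(\ii^j(2\max(j,1))^{-1/2}\bigr)$. Then $D^{-1}JD=-\ii S$, where $S$ is real symmetric tridiagonal, and the condition number of $D$ is at most $\sqrt n$. Scale the unknowns and the equations by $D$ in both variables, and take $T=S$. The symbols of the side conditions vanish. Each row of $p_1(s,t)$ is $(-\ii s)^\mu(-\ii t)^\nu$ times the corresponding row of $\ell(\ii/s,\ii/t)$. Hence P3 holds with the biquadratic polynomial
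\[
P(x,y)=x^2y^2P_\ell(\ii^e/x,\ii^e/y).
\]
The scalings change norms by factors of at most $n^{\Oh(1)}$, and the low-rank factors have explicit entries of modulus at most $2^{\Oh(b)}n^{\Oh(1)}$. Theorem~\ref{thm:finite} applies with $L=\Oh(b+\log(n\kappa/\epsilon))$.
\end{proof}

\section{Examples and limitations}\label{sec:examples}
\subsection{Equations and domains}
Part~(i) of Theorem~\ref{thm:pde} applies to every constant-coefficient system. It also applies to the Tricomi equation, to waves in a polynomially stratified medium, and to the Navier--Stokes equations linearized about plane Poiseuille flow.

Part~(ii) applies with $e=1$ to every scalar constant-coefficient equation of order at most two in each variable, whatever its type. With $e=2$ it applies to the plate equation $\nabla^4u-\omega^2u=f$. It also applies to the Stokes--Brinkman system, whose determinant is a constant multiple of $(\xi^2+\eta^2)(\xi^2+\eta^2-\alpha)$, and to time-harmonic plane elasticity with orthotropy axes parallel to the sides, for which
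\[
\det\ell=(c_{11}\xi^2+c_{66}\eta^2+\omega^2)(c_{66}\xi^2+c_{22}\eta^2+\omega^2)-(c_{12}+c_{66})^2\xi^2\eta^2 .
\]

For constant coefficients, both parts extend to a fixed number of translates of a rectangle joined along whole sides, such as an L-shaped domain. Regard the restrictions of $u$ to the pieces as components of one system. The interface conditions are then of types~(a) and~(b), and the determinant of the symbol is a power of the original one.

\subsection{The model problem}
The Galerkin system~\eqref{eq:galerkin} satisfies P1 and P2 with $T=G$. A similarity by $\diag(\ii^j)$ turns $G$ into $-\ii S$ with $S$ real symmetric, and then P3 holds with
\[
P(s,t)=s^2+t^2-2a\,st-\omega^2s^2t^2 .
\]
Here the conditioning can be bounded. For real $a$, the system is a symmetric definite pencil in $\omega^2$, with mass matrix $M\otimes M$ and $n^2$ real eigenvalues. The $L^2$ Markov inequality gives $\|M^{-1}\|=\Oh(n^4)$. For every real $\omega^2$ outside a set of measure $\delta$, the distance to the eigenvalues is at least $\delta/(2n^2)$, and so the inverse has norm $\Oh(n^{10}/\delta)$. For all such frequencies, with $a$ and $\omega^2$ given by $b$ bits, Theorem~\ref{thm:finite} solves~\eqref{eq:galerkin} in $n^2(b+\log(n/(\delta\epsilon)))^{\Oh(1)}$ bit operations. This holds even when $\omega$ is proportional to $n$.

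\subsection{What remains open}
Our theorems concern the discrete systems. Their solvability, and their convergence to the solution of the differential equation, depend on the problem at hand. We have not obtained optimal bit complexity for the whole class of Theorem~\ref{thm:exact}. For a characteristic curve of higher degree, three or more families of chords can pass over the same part of the path, and the proof of Lemma~\ref{lem:genus} no longer gives a surface. Coefficients that vary in both directions, and nonseparable problems on the cube, also lie outside our results.

\appendix
\section{Applying the eigenvectors of a tridiagonal matrix}
Section~\ref{sec:finite} uses the divide-and-conquer method of Cuppen~\cite{Cuppen}, with the fast summation proposed by Gu and Eisenstat~\cite{GE}. We include the argument because we need a bound on the bit complexity.

\begin{lemma}\label{lem:eig}
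Let $S\in\R^{n\times n}$ be symmetric tridiagonal with entries of modulus at most $2^L$, where $L\ge\log_2n$. In $n^2L^{\Oh(1)}$ bit operations one can compute a real diagonal $\Lambda$ and a description of an orthogonal $U$ with $\|S-U\Lambda U^T\|\le2^{-L}$. From this description, $Ux$ and $U^Tx$ can be computed to within $2^{-L}\|x\|$ in $nL^{\Oh(1)}$ bit operations.
\end{lemma}
\begin{proof}
Scale the entries to be at most one, and let $\eta=2^{-CL}$ with $C$ large. Write $S=(S_1\oplus S_2)+vv^T$, where $S_1$ and $S_2$ are tridiagonal of half the order and $v$ has at most two nonzero entries. Each diagonal entry is changed at most twice during the recursion, so all entries stay bounded.

Recursion gives $S_1\oplus S_2\approx U_0DU_0^T$ with $D=\diag(d_i)$. Compute $z\approx U_0^Tv$ to accuracy $\eta$. Change the entries of $D$ and $z$ by $\Oh(n\eta)$ so that the $d_i$ are at least $\eta$ apart and $|z_i|\ge\eta$. Let $V$ be the exact orthogonal eigenvector matrix of $D+zz^T$, and put $U=U_0V$.

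The eigenvalues $\lambda_j$ of $D+zz^T$ interlace the $d_i$ and are the zeros of
\[
\varphi(\lambda)=1+\sum_i\frac{z_i^2}{d_i-\lambda}.
\]
If $d_i$ is the pole nearest to $\lambda_j$, then the others are at least $\eta/2$ away. Hence $\eta^2/|d_i-\lambda_j|\le1+2\|z\|^2/\eta$, and $|d_i-\lambda_j|$ is at least a constant times $\eta^3$. On the relevant bounded intervals, $\varphi'$ is at least a constant times $\eta^2$. So bisection with $\Oh(L)$-bit arithmetic finds all the $\lambda_j$, to any fixed power of $\eta$, in $\Oh(n^2L)$ operations.

We have $V_{ij}=z_ic_j/(d_i-\lambda_j)$, where the normalizing constants $c_j$ cost $\Oh(n^2)$ operations. A real pole is its own anchor, so Lemma~\ref{lem:sweeps} applies $V$ and $V^T$ to accuracy $\eta$ in $\Oh(nL^2)$ operations. There are $\Oh(\log n)$ levels of recursion. All the factors are orthogonal, so the changes made to the matrix add up to at most $n^{\Oh(1)}\eta$, as do the errors in applying $U$. The lemma follows when $C$ is large enough.
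\end{proof}

\end{document}
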